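\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\At}{\mathsf{At}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\ve}{\boxminus^{\mathrm{ve}}}
\newcommand{\na}{\boxminus^{\mathrm{na}}}
\newcommand{\nc}{\mathrel{|\!\!\sim}}
\newcommand{\nnc}{\mathrel{|\!\!\not\sim}}
\newcommand{\MISig}{\mathsf{MISig}}
\newcommand{\MCSig}{\mathsf{MCSig}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\SigP}{\Sigma^{\mathsf P}_2}
\newcommand{\PiP}{\Pi^{\mathsf P}_2}

\title{Short proofs for reasoning with maximal consistent signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

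\begin{document}
\maketitle

\begin{abstract}
We revisit the approach of Thimm and Ribeiro \cite{TR} to reasoning with maximal consistent subsignatures. For their two concrete forgetting operators, we give a short, self-contained proof that weak inference is $\SigP$-complete and inevitable inference is $\PiP$-complete. One reduction covers both relations and both operators, and it replaces an invalid $\PiP$-hardness argument. For the same operators, we reprove the complexity of recognising consistent, minimal inconsistent, and maximal consistent subsignatures. We also show that the hitting set duality holds exactly when the consistent subsignatures are closed under subsets. This condition holds for both operators, but it does not follow from the general axioms for forgetting. Finally, we correct the statements on rationality postulates and on Priest's logic.
\end{abstract}

\section{Introduction}
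An inconsistent knowledge base classically entails everything, so it must be weakened before it can be used for reasoning. One may discard formulas, which leads to maximal consistent subsets \cite{RM}. One may also forget propositions, as proposed by Lang and Marquis \cite{LM}. For example, forgetting $a$ in each formula of $\{a,\neg a\wedge c\}$ removes the conflict and keeps $c$. Thimm and Ribeiro \cite{TR} study the maximal sets of propositions that can be kept in this way. A formula is an \emph{inevitable} consequence if it follows from the projection onto every such set, and a \emph{weak} consequence if it follows from at least one of these projections.

The paper \cite{TR} has several theorems. We take as its main theorem the classification of these two inference problems \cite[Theorem~3]{TR}: for formula-wise and for occurrence-wise variable elimination, weak inference is $\SigP$-complete and inevitable inference is $\PiP$-complete. The only earlier proof we know is the one in \cite{TR}. It builds on two preceding complexity results and a translation between the operators. It then determines all maximal consistent subsignatures of a certain knowledge base and argues separately for the two relations. The argument for $\PiP$-hardness is invalid, see Section~\ref{sec:complexity}.

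We prove the full theorem from one elementary lemma. A single reduction, with one case distinction, gives both lower bounds for both operators. It needs no translation and no description of all maximal consistent subsignatures. The construction combines the selector formulas of \cite{TR} with an idea from the complexity of belief base revision \cite{Nebel,EG}: maximal consistent sets choose truth assignments, and the query asks whether one more item can always be kept. A reader interested only in this proof needs the definitions, Lemma~\ref{lem:basic}, and Theorem~\ref{th:main}.

We also treat the other principal statements of \cite{TR}, including the hitting set duality announced in its abstract. Three of them are false in their stated generality, and for these we give counterexamples and prove corrected versions. Our contributions are the following.
\begin{enumerate}
\item We describe the two operators uniformly and isolate the two facts about them that the main proof uses (Section~\ref{sec:forget}).
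\item We show that the hitting set duality is equivalent to closure of the consistent subsignatures under subsets (Section~\ref{sec:sig}).
\item We prove Cut and Cautious Monotonicity for inevitable inference with the two operators, and refute them for weak inference and for arbitrary operators (Section~\ref{sec:reason}).
\item We prove both complexity theorems of \cite{TR} as stated there, that is, for the two operators (Section~\ref{sec:complexity}).
\item We show that inevitable inference with occurrence-wise elimination is strictly contained in inference from minimal three-valued models (Section~\ref{sec:priest}).
\end{enumerate}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:conc} discusses further related work.

\section{Preliminaries}\label{sec:prelim}
Formulas are built from propositions and the constants $\top,\bot$ using $\neg,\wedge,\vee,\rightarrow$. A \emph{knowledge base} $K$ is a finite set of formulas, and $\At(K)$ is the set of propositions occurring in it. An interpretation assigns $\true$ or $\false$ to every proposition. We write $\models$ for classical satisfaction and entailment, and $\equiv$ for equivalence. Minimality and maximality refer to set inclusion. A \emph{hitting set} of a family of sets is a set that meets each member of the family.

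Recall that $\SigP=\NP^{\NP}$, that $\PiP$ consists of the complements of problems in $\SigP$, and that $\DP$ consists of the intersections of a problem in $\NP$ with a problem in $\coNP$. We use only the following three results without proof.
\begin{itemize}
\item Satisfiability of a formula is $\NP$-complete \cite{Cook}.
\item Given formulas $\phi,\psi$, deciding whether $\phi$ is satisfiable and $\psi$ is unsatisfiable is $\DP$-complete \cite{PY}.
\item Given disjoint sets $X,Y$ of propositions and a formula $\phi$ over $X\cup Y$, deciding the truth of $\forall X\exists Y\,\phi$ is $\PiP$-complete \cite{Stockmeyer,Wrathall}.
\end{itemize}

\section{Forgetting and projection}\label{sec:forget}
We first recall the general notion from \cite[Definition~2]{TR}. Braces around singletons are omitted.

\begin{definition}\label{def:general}
A \emph{forgetting operator} $\boxminus$ assigns a set of formulas $K\boxminus R$ to each knowledge base $K$ and set $R$ of propositions. For $R\subseteq\At(K)$ and $a,b\in\At(K)$ it must satisfy:
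\begin{enumerate}
\item $\At(K\boxminus R)\subseteq\At(K)$;
\item $\At(K\boxminus R)\cap R=\emptyset$;
\item $K\boxminus\emptyset=K$;
\item $(K\boxminus a)\boxminus b$ and $(K\boxminus b)\boxminus a$ have the same formulas up to equivalence;
\item $K\boxminus R$ is consistent whenever $K$ is.
\end{enumerate}
The \emph{projection} of $K$ onto $S\subseteq\At(K)$ is $K|_S=K\boxminus(\At(K)\setminus S)$.
\end{definition}

The complexity results of \cite{TR} concern two particular operators.

\begin{definition}\label{def:concrete}
Let $R$ be any set of propositions. An \emph{$R$-instance} of a formula $\phi$ is obtained by replacing each occurrence of a member of $R$ by $\top$ or $\bot$. For the formula-wise operator $\ve$, all occurrences of one proposition in $\phi$ must receive the same constant. For the occurrence-wise operator $\na$, there is no such restriction. In either case, $\phi\boxminus R$ is the disjunction of all $R$-instances of $\phi$, and
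\[
K\boxminus R=\{\phi\boxminus R\mid\phi\in K\}.
\]
\end{definition}

In \cite{TR}, the members of $R$ are eliminated one after another. Since substitution distributes over disjunction, every elimination order produces the disjuncts above, up to order and repetition. Note that $\phi\boxminus R$ depends only on $\phi$ and $R\cap\At(\phi)$, and equals $\phi$ if this intersection is empty.

\begin{example}\label{ex:gadget}
For either operator, forgetting a proposition $p$ turns $p$ and any formula $p\rightarrow\gamma$ into tautologies. For the inconsistent knowledge base
\[
G_0=\{p,\ p\rightarrow x,\ q,\ q\rightarrow\neg x\}
\]
we get $G_0\boxminus q\equiv p\wedge x$ and $G_0\boxminus p\equiv q\wedge\neg x$. Moreover, $G_0\boxminus x\equiv p\wedge q$.
\end{example}

\begin{lemma}\label{lem:basic}
Let $\boxminus\in\{\ve,\na\}$.
\begin{enumerate}
\item If $R\subseteq R'$, then $\phi\boxminus R\models\phi\boxminus R'$. In particular, $\phi\models\phi\boxminus R$ and $K\boxminus R\models K\boxminus R'$.
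\item Given $K$, $R\subseteq\At(K)$, and $\alpha$, deciding $K\boxminus R\not\models\alpha$ is in $\NP$. In particular, deciding consistency of $K\boxminus R$ is in $\NP$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Suppose that $\omega$ satisfies an $R$-instance of $\phi$. Replace each proposition of $R'\setminus R$ in this instance by its value under $\omega$. The result is an $R'$-instance that $\omega$ satisfies.

2. Guess an assignment $\omega$ to $\At(K)\cup\At(\alpha)$ and one $R$-instance of each formula of $K$. Check that $\omega$ satisfies these instances and falsifies $\alpha$. An instance is no larger than its formula, so this takes polynomial time. For consistency, take $\alpha=\bot$.
\end{proof}

Both operators satisfy Definition~\ref{def:general}. Conditions 1--4 are clear from the description above, and condition 5 follows from the lemma.

\section{Subsignatures and the hitting set duality}\label{sec:sig}
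\begin{definition}
Fix a forgetting operator. A set $S\subseteq\At(K)$ is a \emph{consistent subsignature} of $K$ if $K|_S$ is consistent, and an \emph{inconsistent subsignature} otherwise. We write $\MCSig(K)$ for the family of maximal consistent subsignatures and $\MISig(K)$ for the family of minimal inconsistent ones.
\end{definition}

The duality between these families is stated in \cite[Proposition~7]{TR} for all forgetting operators. Its proof, through \cite[Proposition~6]{TR}, identifies forgetting in two steps with forgetting in one step. We call an operator \emph{compositional} if this is justified, that is, if
\[
K\boxminus(R\cup R')\equiv(K\boxminus R)\boxminus\bigl(R'\cap\At(K\boxminus R)\bigr)
\]
for all $K$ and all $R,R'\subseteq\At(K)$. The standard complementation argument for hitting set dualities, cf.\ \cite{Reiter,Slaney}, shows exactly what is needed.

\begin{theorem}\label{th:duality}
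For any forgetting operator and any knowledge base $K$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every subset of a consistent subsignature of $K$ is consistent.
\item[(b)] A set $H\subseteq\At(K)$ is a minimal hitting set of $\MISig(K)$ iff $\At(K)\setminus H\in\MCSig(K)$.
\end{enumerate}
Both hold for $\ve$, for $\na$, and for every compositional forgetting operator.
\end{theorem}
\begin{proof}
Call $S\subseteq\At(K)$ \emph{safe} if all its subsets are consistent. Since $S$ is finite, it is safe iff it includes no member of $\MISig(K)$, that is, iff its complement is a hitting set. So the complements of the minimal hitting sets are the maximal safe sets.

Under (a), the safe sets are the consistent ones, which gives (b). Under (b), all maximal consistent subsignatures are safe. Every consistent subsignature lies in one of them, which gives (a).

Finally, (a) follows from Lemma~\ref{lem:basic}(1) for $\ve$ and $\na$, and from condition 5 of Definition~\ref{def:general} for compositional operators.
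\end{proof}

Definition~\ref{def:general} alone does not imply the duality.

\begin{example}\label{ex:duality}
Let $K=\{a,\neg a,b,c\}$. Change $\ve$ at a single argument by setting $K\boxminus\{a,b\}=\{c,\neg c\}$. Conditions 1--3 still hold, condition 4 concerns only singletons, and condition 5 is unaffected because $K$ is inconsistent. Now $\MISig(K)=\{\{a\},\{c\}\}$ and $\MCSig(K)=\{\{b,c\}\}$. The only minimal hitting set is $\{a,c\}$, and its complement $\{b\}$ is not in $\MCSig(K)$.
\end{example}

\section{Inference from maximal consistent subsignatures}\label{sec:reason}
\begin{definition}
Fix a forgetting operator. We write $K\nc_i\alpha$ (\emph{inevitable} inference) if $K|_S\models\alpha$ for all $S\in\MCSig(K)$. We write $K\nc_w\alpha$ (\emph{weak} inference) if this holds for some $S\in\MCSig(K)$.
\end{definition}

For $\boxminus\in\{\ve,\na\}$, it is convenient to work with the forgotten propositions. Borrowing a term from \cite{LM}, we call $R$ a \emph{recovery} of $K$ if $K\boxminus R$ is consistent. Propositions outside $\At(K)$ have no effect. Hence every recovery includes a minimal one, and the minimal recoveries are the sets $\At(K)\setminus S$ with $S\in\MCSig(K)$. Thus
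\begin{align*}
K\nc_i\alpha&\quad\text{iff}\quad K\boxminus R\models\alpha\text{ for every minimal recovery }R,\\
K\nc_w\alpha&\quad\text{iff}\quad K\boxminus R\models\alpha\text{ for some minimal recovery }R.
\end{align*}
By Lemma~\ref{lem:basic}(1), every superset of a recovery is a recovery.

The rest of this section is not needed for the complexity results. In \cite[Theorem~1]{TR}, five postulates based on \cite{KLM} are asserted for both relations and all operators. Right Weakening is immediate. Reflexivity and Left Logical Equivalence are asserted only for consistent premises, where both relations are classical entailment by condition 3 of Definition~\ref{def:general}. The remaining two are Cut and Cautious Monotonicity. Together they say that adding a consequence to $K$ does not change the consequences of $K$. They hold in the following case.

\begin{proposition}
Let $\boxminus\in\{\ve,\na\}$ and $K\nc_i\alpha$. Then, for every $\beta$, $K\nc_i\beta$ iff $K\cup\{\alpha\}\nc_i\beta$.
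\end{proposition}
\begin{proof}
Put $L=K\cup\{\alpha\}$. Every recovery of $L$ is a recovery of $K$. If $R$ is a minimal recovery of $K$, then $K\boxminus R\models\alpha\models\alpha\boxminus R$, so $L\boxminus R\equiv K\boxminus R$ and $R$ is a recovery of $L$. Hence $K$ and $L$ have the same minimal recoveries, and forgetting any of them gives equivalent results.
\end{proof}

\begin{example}
Both postulates fail for $\nc_w$, with either operator. The base $G_0$ of Example~\ref{ex:gadget} weakly entails $x$ and $\neg x$. But $G_0\cup\{x\}\nnc_w\neg x$, because a consistent projection either contains the formula $x$ or does not mention $x$. Also, $G_0\nc_w x\vee c$, and forgetting $p$ shows $G_0\cup\{x\vee c\}\nc_w c$. But $G_0\nnc_w c$.

For arbitrary operators, both postulates fail for $\nc_i$ too. Let $K=\{a,\neg a,b,\neg b,c\}$ and $L=K\cup\{c\wedge c\}$. Change $\ve$ only by setting $L\boxminus\{a,b\}=\{\neg c\}$. As in Example~\ref{ex:duality}, this is a forgetting operator. Both bases have $\{c\}$ as their only maximal consistent subsignature. The projections are equivalent to $c$ and to $\neg c$, respectively, although $K\nc_i c\wedge c$.
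\end{example}

\section{Computational complexity}\label{sec:complexity}
The next two theorems are Theorems~2 and~3 of \cite{TR}. Their proofs are independent of each other. The upper bounds hold for all knowledge bases. The reductions produce only formulas that are satisfiable individually, so the lower bounds also hold under that convention of \cite{TR}.

\begin{theorem}\label{th:verify}
Let $\boxminus\in\{\ve,\na\}$. Given $K$ and $S\subseteq\At(K)$, it is
\begin{enumerate}
\item $\NP$-complete to decide whether $S$ is a consistent subsignature,
\item $\DP$-complete to decide whether $S\in\MISig(K)$, and
\item $\DP$-complete to decide whether $S\in\MCSig(K)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Membership.} Item 1 is in $\NP$ by Lemma~\ref{lem:basic}(2). By Lemma~\ref{lem:basic}(1), minimality and maximality can be tested by removing or adding one proposition at a time. So items 2 and 3 are conjunctions of linearly many $\NP$ and $\coNP$ conditions, and lie in $\DP$.

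\emph{Hardness.} Given $\phi,\psi$, rename propositions so that they share none. Let $V=\At(\phi)\cup\At(\psi)$ and $\varepsilon=\bigvee_{v\in V}(v\wedge\neg v)$. With fresh $s,t$, put
\[
K=\{s,\ t,\ s\rightarrow(\phi\vee\varepsilon),\ (s\wedge t)\rightarrow(\psi\vee\varepsilon)\}.
\]
Since $\varepsilon\equiv\bot$, for both operators we have
\[
K\equiv s\wedge t\wedge\phi\wedge\psi,\qquad K\boxminus t\equiv s\wedge\phi,\qquad K\boxminus s\equiv t.
\]
Thus $V\cup\{s\}$ is consistent iff $\phi$ is satisfiable. It is maximal consistent iff
\begin{equation}\label{eq:dp}
\phi\text{ is satisfiable and }\psi\text{ is unsatisfiable.}
\end{equation}
This proves items 1 and 3.

For item 2 and $\na$, each $v\wedge\neg v$ has the instance $\top\wedge\neg\bot$. Hence $K\na v\equiv s\wedge t$ for all $v\in V$. Together with the three equivalences above, this shows that $\At(K)\in\MISig(K)$ iff \eqref{eq:dp} holds.

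For item 2 and $\ve$, every $V$-instance of $\varepsilon$ is false. Hence $K|_{\{s,t\}}$ is consistent iff both $\phi$ and $\psi$ are satisfiable, $K|_{\{s\}}$ is consistent iff $\phi$ is satisfiable, and $K|_{\{t\}}\equiv t$. So $\{s,t\}\in\MISig(K)$ iff \eqref{eq:dp} holds.
\end{proof}

We now prove the main theorem.

\begin{theorem}\label{th:main}
Let $\boxminus\in\{\ve,\na\}$. Given $K$ and $\alpha$, it is
\begin{enumerate}
\item $\SigP$-complete to decide whether $K\nc_w\alpha$, and
\item $\PiP$-complete to decide whether $K\nc_i\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Membership.} Guess $R\subseteq\At(K)$. It is a minimal recovery iff it is a recovery and no $R\setminus\{a\}$ with $a\in R$ is one. By Lemma~\ref{lem:basic}(2), an $\NP$ oracle answers these questions and also decides $K\boxminus R\models\alpha$. So both $K\nc_w\alpha$ and $K\nnc_i\alpha$ can be decided in $\SigP$.

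\emph{Hardness.} Given $\Phi=\forall X\exists Y\,\phi$, take fresh propositions $t$ and $p_x,q_x$ for $x\in X$, and put
\[
G=\{p_x,\ p_x\rightarrow x,\ q_x,\ q_x\rightarrow\neg x\mid x\in X\},\qquad K=G\cup\{t,\ t\rightarrow\phi\}.
\]
This takes polynomial time. Both lower bounds follow once we show
\[
\Phi\text{ is true}\quad\text{iff}\quad K\nc_i t\quad\text{iff}\quad K\nnc_w\neg\phi.
\]

Suppose that $\Phi$ is true, and let $R$ be any minimal recovery of $K$. Take a model of $K\boxminus R$ and change its values on $Y\cup\{t\}$ to obtain a model $\omega$ of $t\wedge\phi$. Since $G$ mentions neither $Y$ nor $t$, the interpretation $\omega$ still satisfies $G\boxminus R=G\boxminus(R\setminus\{t\})$. It also satisfies $t$ and $t\rightarrow\phi$, so Lemma~\ref{lem:basic}(1) gives $\omega\models K\boxminus(R\setminus\{t\})$. By minimality, $t\notin R$. Thus $K\boxminus R$ contains the formula $t$, and its model $\omega$ satisfies $\phi$. As $R$ was arbitrary, $K\nc_i t$ and $K\nnc_w\neg\phi$.

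Suppose that $\Phi$ is false. Choose an assignment $\sigma$ to $X$ that has no extension satisfying $\phi$, and put
\[
Q=\{q_x\mid\sigma(x)=\true\}\cup\{p_x\mid\sigma(x)=\false\}.
\]
As in Example~\ref{ex:gadget},
\[
K\boxminus(Q\cup\{t\})\ \equiv\ G\boxminus Q\ \equiv\bigwedge_{\sigma(x)=\true}(p_x\wedge x)\ \wedge\bigwedge_{\sigma(x)=\false}(q_x\wedge\neg x).
\]
This conjunction is consistent and entails $\neg\phi$. So $Q\cup\{t\}$ is a recovery of $K$. The set $Q$ is not, because $K\boxminus Q=(G\boxminus Q)\cup\{t,t\rightarrow\phi\}$. Choose a minimal recovery $R\subseteq Q\cup\{t\}$. Lemma~\ref{lem:basic}(1) gives $K\boxminus R\models\neg\phi$ and $R\not\subseteq Q$, so $t\in R$. Then $K\boxminus R$ is consistent and does not mention $t$, so it does not entail $t$. Hence $K\nc_w\neg\phi$ and $K\nnc_i t$.
\end{proof}

Three reductions of \cite{TR} could not be reused here. For $\PiP$-hardness, it is claimed there that $\exists X\forall Y\,\phi$ is false iff a base built only from $X$ and selector propositions inevitably entails $\neg\phi$. For $\phi=y\in Y$, the quantified formula is false, but $\neg y$ is not inferred because $y$ does not occur in the base. For $\DP$-hardness of minimal inconsistency, the base $\{\phi\rightarrow a,\neg\psi\rightarrow\neg a\}$ is used with $S=\{a\}$. This wrongly rejects $(\phi,\psi)=(b,c\wedge\neg c)$, since forgetting $b$ makes $b\rightarrow a$ valid. For maximal consistency, the base $\{\phi\wedge a,\neg\psi\wedge\neg a\}$ is used with $S=\At(\phi)\cup\At(\psi)$. This wrongly accepts $(\phi,\psi)=(b,c)$.

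\section{Relation to Priest's logic}\label{sec:priest}
We use the familiar set-valued presentation of Priest's logic \cite{Priest79}, which also appears in \cite{Salhi}. The truth values are $T=\{\true\}$, $F=\{\false\}$, and $B=\{\true,\false\}$. A connective applied to such sets returns all classical values obtainable by choosing one element of each argument. The constants $\top,\bot$ have the values $T,F$. A three-valued interpretation $\upsilon$ satisfies $\phi$ if $\true\in\upsilon(\phi)$. We write $K\nc^3\alpha$ if $\alpha$ holds in all three-valued models $\upsilon$ of $K$ for which $\upsilon^{-1}(B)$ is minimal \cite{Priest91}.

Theorem~4 of \cite{TR} asserts that $\nc^3$ equals $\nc_i$ for $\na$. Only one inclusion holds. To obtain an equivalence, one must also forget in the conclusion.

\begin{proposition}
Let $\boxminus=\na$. Then $K\nc^3\alpha$ iff $K\boxminus R\models\alpha\boxminus R$ for every minimal recovery $R$ of $K$. Consequently, $K\nc_i\alpha$ implies $K\nc^3\alpha$, but the converse fails.
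\end{proposition}
\begin{proof}
For a classical interpretation $\omega$ and a set $R$, let $\upsilon_{R,\omega}$ take the value $B$ on $R$ and agree with $\omega$ elsewhere. Every three-valued interpretation has this form. By induction on $\phi$, the set $\upsilon_{R,\omega}(\phi)$ consists of the values under $\omega$ of the $R$-instances of $\phi$. Indeed, this holds for propositions and constants, and the instances of the arguments of a connective are chosen independently. So $\upsilon_{R,\omega}$ satisfies $\phi$ iff $\omega\models\phi\boxminus R$, which reproves \cite[Lemma~2]{TR}.

The minimal three-valued models of $K$ are therefore the $\upsilon_{R,\omega}$ for which $R$ is a minimal recovery and $\omega\models K\boxminus R$. This gives the equivalence. The implication follows from $\alpha\models\alpha\boxminus R$. Finally, $K=\{a,\neg a\}$ has the single minimal recovery $\{a\}$, and $K\boxminus a\equiv\top\equiv a\boxminus a$. So $K\nc^3a$ and $K\nnc_i a$.
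\end{proof}

\section{Summary and conclusion}\label{sec:conc}
For $\ve$ and $\na$, the complexity of reasoning with maximal consistent subsignatures rests on two facts: forgetting more propositions weakens a formula, and one instance certifies the truth of the result. With these facts, a single reduction settles both inference problems. The first fact also yields the hitting set duality for these operators.

Lang and Marquis \cite{LM} analyse the complexity of a more general framework, which includes reasoning with consistent subsets as a special case. A lower bound for that framework does not by itself give one for the relations considered here. Chen and Ding \cite{CD} prove $\DP$-completeness of variable minimal unsatisfiability, a clausal counterpart of Theorem~\ref{th:verify}(2). Thimm, Ribeiro, Peuter, and Sofronie-Stokkermans \cite{TRPS} return to minimal inconsistent signatures, their duality, and complexity questions, with applications to inconsistency measurement. Our comparisons and corrections refer to \cite{TR}, and we have not examined the proofs in \cite{TRPS}.

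We claim no novelty for the complementation argument behind Theorem~\ref{th:duality}. The duality goes back to Reiter \cite{Reiter}, and general forms are given by Belov and Marques-Silva \cite{BM} and by Slaney \cite{Slaney}. When consistency is not inherited by subsets, Brewka, Thimm, and Ulbricht \cite{BTU} restore the duality by strengthening the notion of inconsistency. Their approach is a natural one to apply to operators such as the one in Example~\ref{ex:duality}.

\end{document}
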